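# The regularized least squares algorithm cannot learn halfspaces efficiently, even with a tuned kernel

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational learning theory; Halfspaces; Regularized least squares algorithm; Kernel; Model selection; Lower bounds

**Abstract.** Regularized least squares learns halfspaces under the uniform distribution on $S^{n-1}$ from $O(n/\epsilon^2)$ examples. We show that no kernel extends this to general distributions, even without noise and even if the kernel is selected using the labels. For an explicit distribution, every method that sees $m$ examples and chooses among $\exp(n/(\log m)^C)$ kernels and regularization parameters has error at least $(\log m)^{-C}$. For kernels chosen without the labels, the error under the uniform distribution on the Boolean cube is at least $(\log m/\log n)^{-C}$ for $n^2\le m\le 2^n$, and the worst-case sample complexity is $(1/\epsilon)^{\Theta(n)}$ for $\epsilon\le n^{-C}$.

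## 1. Introduction

Regularized least squares in a reproducing kernel Hilbert space (RKHS) often classifies as accurately as the support vector machine [20], and in some high-dimensional regimes the two methods return the same classifier [13]. Minh [18] proved that least squares with the linear kernel learns halfspaces under the uniform distribution on the sphere. There the fitted function approximates the labels poorly, yet its sign is nearly always correct. He proposed extending this result to other marginal distributions.

We show that no such extension holds for all marginals, whatever kernel is used. It already fails for the uniform distribution on the Boolean cube.

In practice the kernel and the regularization parameter are tuned on the labels, for example by cross-validation, and the algorithm is then no longer linear in the labels. Our main theorem covers this case. It says that, with polynomially many examples, successful tuning must put nearly $n$ bits of information about the target into the kernel. Up to logarithmic factors, that many bits describe the target itself to the required accuracy.

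### 1.1. Organization of the paper

Sections 2 and 3 set up the problem and discuss earlier work. Section 4 defines the algorithms to which our bounds apply. Section 5 contains the results and Section 6 their proofs.

## 2. The binary classification problem

Let $\rho_X$ be a probability measure on $X=S^{n-1}$ and let $h:X\to\{-1,1\}$ be an unknown target. The learner receives independent inputs $\mathbf x=(x^1,\dots,x^m)$ drawn from $\rho_X$, with labels $\mathbf y=(y^1,\dots,y^m)$. It returns a classifier $\hat h$, whose error is
$$\operatorname{err}(\hat h)=\rho_X\{x:\hat h(x)\ne h(x)\}.$$
The *expected error* is its average over the sample and over any randomness of the learner. We set $\operatorname{sgn}(0)=1$ and write $\log$ for the logarithm to base 2. Constants in $O(\cdot)$ are absolute.

## 3. The problem of learning halfspaces

### 3.1. Halfspaces without noise

A halfspace is a target of the form $h(x)=\operatorname{sgn}\langle w,x\rangle$. In the monotonic noise model [5, 18, 21], each label is flipped with a probability that is a nonincreasing function of $|\langle w,x\rangle|$. We take $y^i=h(x^i)$ throughout. This is a special case of that model, so our lower bounds apply to it.

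The problem itself is easy. Any halfspace consistent with the sample has expected error $O(n\log m/m)$ under every marginal [4], and linear programming finds one.

### 3.2. Previous work

Under the uniform distribution on the sphere, with monotonic noise of average rate $\eta$, Servedio's Average algorithm [21] and regularized least squares [18] both need only $\tilde O(n/(\epsilon^2(1-2\eta)^2))$ examples. Awasthi et al. [1] showed that the Average algorithm fails under Massart noise. On the cube, the low-degree algorithm learns halfspaces from $n^{O(1/\epsilon^2)}$ examples [16].

Several lower bounds apply to all kernels. Daniely, Linial and Shalev-Shwartz [9] bound the approximation ratio in agnostic learning, and their argument needs noisy labels. Bounds based on dimension or margin complexity [3, 14] show that a class cannot be represented in a small feature space. They cannot give our results, because halfspaces are represented exactly in dimension $n$. Lower bounds for the square loss do not transfer to classification, as the theorem of [18] shows.

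The closest work is that of Daniely and Feldman [8] and Dagan and Feldman [7], who prove exponential lower bounds for learning halfspaces by non-adaptive statistical queries. The large-margin bound of [7] uses an unknown marginal tied to the target. When the marginal is available, large-margin halfspaces can be learned with non-adaptive access to the labels [8]. Our marginals are known to the learner and our targets have inverse polynomial margin in Theorems 1 and 2, so the obstruction is a different one.

## 4. RKHS and the regularized least squares algorithm

Let $K$ be a positive definite kernel on $X$, with RKHS $\mathcal H_K$.

**Algorithm 1.** Given $\lambda>0$, return the sign of
$$f_{K,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x^i)-y^i)^2+\lambda\|f\|_K^2\Big\}.$$

If $K[\mathbf x]$ is the Gram matrix, then
$$f_{K,\lambda}(x)=\big(K(x,x^1),\dots,K(x,x^m)\big)\,(K[\mathbf x]+\lambda mI)^{-1}\mathbf y .$$
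Our lower bounds use only the linearity of this expression in $\mathbf y$.

**Definition 1.** A *linear rule* returns a classifier
$$\hat h(x)=\operatorname{sgn}\Big(a_0+\sum_{i=1}^m a_iy^i\Big). \tag{1}$$
The real coefficients $a_i$ may depend in any measurable way on $x$, $\mathbf x$, $\rho_X$ and an independent random seed.

Algorithm 1 is a linear rule whenever $K$ and $\lambda$ are chosen without the labels. So are kernel interpolation, kernel gradient descent on the square loss with a fixed schedule, and nearest neighbor voting.

**Algorithm 2 (tuned least squares).** Form a list of $N$ pairs $(K,\lambda)$ without using the labels. Select one pair by any method, which may use the labels, and run Algorithm 1 with it.

This includes cross-validation, marginal likelihood maximization and multiple kernel learning, provided the tuned parameters are stored in $\log N$ bits in total.

## 5. Main results of the paper

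There is an absolute constant $C$ for which the following three theorems hold.

**Theorem 1.** *Let $4\le m\le 2^{n-2}$ and $\epsilon=(\log m)^{-C}$. There is a marginal $\rho_X$ on $S^{n-1}$, depending only on $n$ and $m$, with the following property. For any $N\le e^{\epsilon n}$ linear rules there is a halfspace, with integer weights of absolute value at most $1/\epsilon$, such that with probability at least $1-e^{-\epsilon n}$ the classifiers $\hat h_1,\dots,\hat h_N$ returned by these rules satisfy*
$$\min_{1\le i\le N}\operatorname{err}(\hat h_i)>\epsilon .$$
*In particular, Algorithm 2 has error greater than $\epsilon$ even if an oracle selects the best pair in its list.*

**Remark 1.** Taking $\log m\approx n^{1/(2C)}$ shows that $2^{n^{\Omega(1)}}$ examples and $e^{\sqrt n}$ candidate kernels do not suffice for error $n^{-1/2}$. The hard-margin support vector machine reaches that error from $O(n^{3/2}\log n)$ examples.

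**Remark 2.** For $m$ polynomial in $n$, the bound on $\log N$ is optimal up to a power of $\log n$. Under any marginal, the halfspaces have an $\epsilon$-cover of size $(O(1/\epsilon))^n$ [11]. For each $g$ in the cover, take the kernel $g(x)g(x')$. If $g$ is within $\epsilon$ of the target, Algorithm 1 with this kernel returns $g$ with probability at least $1-2\epsilon$. So $O(n\log(1/\epsilon))$ bits of tuning suffice.

For a single linear rule, the failure occurs on the cube and lasts until the sample is as large as the cube.

**Theorem 2.** *Let $n\ge4$ and $n^2\le m\le2^n$, and let $\rho_X$ be uniform on $\{\pm n^{-1/2}\}^n$. For every linear rule there is a halfspace on which its expected error is at least*
$$\Big(\frac{\log m}{\log n}\Big)^{-C}.$$

**Remark 3.** Thus $n^a$ examples leave error $a^{-C}$ however large $n$ is. The low-degree algorithm is a linear rule with error $O((\log m/\log n)^{-1/2})$ [16], so the bound is sharp up to the value of $C$. Memorizing the sample gives expected error at most $e^{-m/2^n}$, so the range of $m$ is sharp up to a factor $O(\log n)$.

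**Theorem 3.** *Let $n\ge3$ and $0<\epsilon\le n^{-C}$.*

*(a) There is a marginal on $S^{n-1}$ under which every linear rule with $m\le\epsilon^{-n/C}$ has expected error greater than $\epsilon$ on some halfspace.*

*(b) For every marginal there is a random kernel, independent of the sample, with which Algorithm 1 has expected error at most $\epsilon$ on every halfspace once $m\ge\epsilon^{-Cn}$.*

## 6. Proofs of main results

### 6.1. Proof methodology

Fix the inputs and a test point. The label vectors that (1) maps to $+1$ form a convex set, and so do those it maps to $-1$. Suppose a convex combination of targets that are positive at the test point agrees on the sample with a convex combination of targets that are negative there. Then the rule errs on one of these targets. This is the classical summability obstruction of threshold logic [10].

To bound the error, we need such an identity with few targets, each of which reveals little about the test point. This is the smoothness condition of locally decodable codes [15]. As in the decoding of polynomials [2], we obtain it by moving along a line through a random point.

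For $k\ge1$ and $Q\ge2$, put
$$Z=\{0,\dots,Q-1\}^k,\qquad R=kQ^2.$$
Let $\mathcal H$ be the set of functions $\operatorname{sgn}\big(b_0+\sum_j(b_jz_j+b_j'z_j^2)\big)$ on $Z$ whose argument never vanishes. For $Q=2$ these are the affine halfspaces on $\{0,1\}^k$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that for all $k$ and $Q$ one can find an integer $2\le T\le R^{C_0}$, weights $c_1,\dots,c_T\ge0$ with sum 1, and a probability measure $\pi$ on $\mathcal H$ with the following property. For every $\zeta\in Z$ there are jointly distributed random functions $h_1^\pm,\dots,h_T^\pm\in\mathcal H$ such that*

1. *$h_i^+(\zeta)=1$ and $h_i^-(\zeta)=-1$ for all $i$;*
2. *$\sum_ic_ih_i^+(z)=\sum_ic_ih_i^-(z)$ for all $z\ne\zeta$;*
3. *the law of each $h_i^\pm$ is at most $T\pi$.*

*The functions in the support of $\pi$ have integer coefficients of absolute value at most $R^{C_0}$.*

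The weights $c_i$ are deterministic and do not depend on $\zeta$. This will let us use many copies of the identity at once, which is how we handle tuning.

### 6.2. The convex identity

Put $L=R^7$, $S=R^{10}$, $q=R^{11}$ and $M=2R^{12}$. We first split a bump function into a slowly varying part and an oscillating part. The *spectrum* of a function is the support of its Fourier transform $\int f(t)e^{-\mathrm i\omega t}dt$.

**Lemma 1.** *There are real Schwartz functions $\beta$, $\phi$ and $\psi=\beta-\phi$ on $\mathbb R$ such that:*

*(a) $\beta$ is even, nonincreasing on $[0,\infty)$, and $\beta(0)=1$;*

*(b) $\phi(t)=t\chi(t)$ for a smooth $\chi$, with $\|\phi'\|_1=O(R/L)$ and $\|\chi'\|_1=O(R/L^2)$;*

*(c) if $f$ is a finite linear combination of translates of $\psi$, then for every $\theta\in\mathbb R$ and every integer $p$ with $1\le|p|\le R$,*
$$\Big|\frac1S\sum_{s=0}^{S-1}f(\theta+sp)\Big|=O(L/S)\,\|f\|_\infty .$$

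**Proof.** Fix a nonzero real even Schwartz function $g$ with spectrum in $[-\frac12,\frac12]$. Let $\beta_0(t)$ be the multiple of $\int_t^\infty yg(y)^2dy$ with $\beta_0(0)=1$. It is a nonnegative even Schwartz function, nonincreasing on $[0,\infty)$, with spectrum in $[-1,1]$. Set $\beta(t)=\beta_0(t/R)$. Then (a) holds and $\|\beta\|_1=O(R)$.

Fix a real even Schwartz function $\nu$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put $\nu_L(t)=\nu(t/L)/L$ and
$$\phi(t)=(\beta*\nu_L)(t)-(\beta*\nu_L)(0)\,\beta_0(t/L)\cos(2t/L).$$
Then $\phi(0)=0$. Since $|(\beta*\nu_L)(0)|=O(R/L)$, we have $\|\phi'\|_1=O(R/L)$ and $\|\phi''\|_1=O(R/L^2)$. The formula $\chi'(t)=\int_0^1y\phi''(yt)\,dy$ gives $\|\chi'\|_1\le\|\phi''\|_1$, which proves (b).

Part (c) is a discrete form of Bohr's inequality for functions with a spectral gap. The spectrum of $\psi$ lies in $1/L\le|\omega|\le1/R$. Let $\kappa$ be the probability measure on $\mathbb Z$ with $\kappa(l)$ proportional to $\beta_0(l/L)$. By Poisson summation, its Fourier series vanishes for $1/L\le|\omega|\le1$. Hence $\sum_l\kappa(l)f(\theta+lp)=0$ for all $\theta$, and
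$$\sum_{s=0}^{S-1}f(\theta+sp)=\sum_l\kappa(l)\sum_{s=0}^{S-1}\big(f(\theta+sp)-f(\theta+(s+l)p)\big).$$
The inner sum is at most $2|l|\,\|f\|_\infty$ in absolute value, and $\sum_l\kappa(l)|l|=O(L)$. $\square$

For $w=(w_j,w_j')_{j\le k}\in\mathbb Z^{2k}$, let $\ell_w(z)=\sum_j(w_jz_j+w_j'z_j^2)$. Define
$$W=\{w:\|w\|_\infty\le q\},\qquad W^*=\{w:\|w\|_\infty\le q+2QS\}.$$
Since $q+2QS\le2q$, we have $|\ell_w|\le M$ on $Z$ for $w\in W^*$. For $\zeta\in Z$ let $v=v(\zeta)=(-2\zeta_j,1)_{j\le k}$. If $w\in W$ and $0\le s<S$, then $w+sv\in W^*$.

Let $\Omega=W\times Z\times Z$, with points $(w,\zeta,z)$. On $\Omega$ define
$$r=\|z-\zeta\|^2,\qquad E_{jb}=\mathbf 1[z_j=\zeta_j+b],\qquad t_s=\ell_{w+sv}(z)-\ell_{w+sv}(\zeta).$$
Write $t_s=\sum_j\tau_{sj}$, where $\tau_{sj}$ is the contribution of coordinate $j$. These functions are integer valued, $\tau_{sj}$ vanishes where $z_j=\zeta_j$, and
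$$t_s=t_0+sr,\qquad 0\le r\le R,\qquad|\tau_{sj}|\le M/k. \tag{2}$$
From now on $b$ ranges over the integers with $0<|b|<Q$. An *atom* is a function on $\Omega$ of the form
$$\Delta=E_{j0}\,\mathbf 1[t_s\in I]\ \pm\ E_{jb}\,\mathbf 1[\tau_{sj}\in P]\,\mathbf 1[t_s\in J]. \tag{3}$$
Here $0\le s<S$, $1\le j\le k$, and $I,J,P$ are nonempty integer intervals in $[-M,M]$ with $0\in I$. There are $R^{O(1)}$ atoms. For $A,F:\Omega\to\mathbb R$, write $A[F]=\sum_\Omega AF$.

**Lemma 2.** *Let $R$ exceed a sufficiently large absolute constant $R_0$. Suppose that $A[\Delta]\ge0$ for every atom $\Delta$. Put*
$$D_{sj}=\max_{b,P,J}\big|A\big[E_{jb}\mathbf 1[\tau_{sj}\in P]\mathbf 1[t_s\in J]\big]\big|,$$
*and let $D$ be the average of $D_{sj}$ over $s$ and $j$. Then $D\le2A[\mathbf 1_{r=0}]$.*

**Proof.** Write $\mathbb E_s$ for the average over $0\le s<S$, and put
$$u=\frac1k\sum_jE_{j0}=1-\frac1k\sum_{j,b}E_{jb}.$$
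Using both signs in (3) gives $D_{sj}\le A[E_{j0}\mathbf 1[t_s\in I]]$ for every $I\ni0$. By Lemma 1(a), $\beta$ is an average of indicators of intervals containing 0. Therefore
$$D\le\mathbb E_sA[u\beta(t_s)]=\mathbb E_sA[u\phi(t_s)]+\mathbb E_sA[u\psi(t_s)]. \tag{4}$$

Let $F$ be smooth, with $F'$ integrable and $F(-\infty)=0$. Use the representations
$$F(t)=\int F'(y)\mathbf 1[t>y]\,dy,\qquad \tau_{sj}=\sum_{l=1}^{M/k}\big(\mathbf 1[\tau_{sj}\ge l]-\mathbf 1[\tau_{sj}\le-l]\big).$$
They give
$$|A[E_{jb}F(t_s)]|\le\|F'\|_1D_{sj},\qquad|A[E_{jb}\tau_{sj}F(t_s)]|\le\frac{2M}k\|F'\|_1D_{sj}. \tag{5}$$

*The slowly varying part.* We have $\phi(t_s)=\sum_{j,b}E_{jb}\tau_{sj}\chi(t_s)$. By (5), Lemma 1(b) and $Q\le\sqrt R$,
$$|\mathbb E_sA[u\phi(t_s)]|\le\big(4QM\|\chi'\|_1+2Q\|\phi'\|_1\big)D=O(R^{-1/2})D. \tag{6}$$

*The oscillating part.* Fix $j$ and $b$, and let $D_j=\mathbb E_sD_{sj}$. For $1\le p\le R$ put
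$$f_p(\theta)=A\big[E_{jb}\mathbf 1_{r=p}\,\psi(t_0+\theta)\big],\qquad\Gamma=\max_p\|f_p\|_\infty .$$
Since $\|\psi'\|_1\le3$ for large $R$, (2) and (5) give, for all $\theta$ and $s$,
$$\Big|\sum_pf_p(\theta+sp)\Big|=|A[E_{jb}\psi(t_s+\theta)]|\le3D_{sj}.$$
Fix $p_0$, replace $\theta$ by $\theta-sp_0$, and average over $s$. Lemma 1(c) applies to each term with $p\ne p_0$, so
$$|f_{p_0}(\theta)|\le3D_j+O(RL/S)\Gamma .$$
As $RL/S=R^{-2}$, it follows that $\Gamma\le6D_j$. A second use of Lemma 1(c) gives
$$\big|\mathbb E_sA[E_{jb}\mathbf 1_{r=p}\psi(t_s)]\big|=|\mathbb E_sf_p(sp)|=O(R^{-3})D_j. \tag{7}$$

Because $r=\sum_{j,b}b^2E_{jb}$,
$$u=\mathbf 1_{r=0}+\sum_{p=1}^R\sum_{j,b}\Big(\frac{b^2}p-\frac1k\Big)E_{jb}\mathbf 1_{r=p}.$$
Only terms with $b^2\le p$ can be nonzero, and their coefficients lie in $[-1,1]$. Where $r=0$ we have $\psi(t_s)=\psi(0)=1$. Summing (7) therefore yields
$$\mathbb E_sA[u\psi(t_s)]\le A[\mathbf 1_{r=0}]+O(R\cdot kQ\cdot R^{-3})D\le A[\mathbf 1_{r=0}]+O(R^{-1})D. \tag{8}$$
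For large $R$, (4), (6) and (8) give $D\le A[\mathbf 1_{r=0}]+D/2$. $\square$

**Proof of Proposition 1.** Only finitely many pairs $(k,Q)$ have $R\le R_0$. For these, take $T=|Z|+1$, $c_i=1/T$, $h_i^+=\operatorname{sgn}(1-2\|z-\zeta\|^2)$ and $h_i^-=-1$. Let $\pi$ be uniform on the $T$ functions that arise as $\zeta$ varies, and enlarge $C_0$ as needed.

Now let $R>R_0$. By Lemma 2, every $A$ that is nonnegative on all atoms is nonnegative on $\mathbf 1_{r=0}$. Farkas' lemma gives weights $c_i\ge0$ with
$$\mathbf 1[z=\zeta]=\sum_ic_i\Delta_i(w,\zeta,z)\quad\text{on }\Omega, \tag{9}$$
where $\Delta_i$ runs through all atoms. Every atom equals 1 at $z=\zeta$, so $\sum_ic_i=1$.

We next express the atoms through members of $\mathcal H$. For $w^*\in W^*$, let $\mathcal L(w^*)$ be the list of functions
$$h(z)=\begin{cases}\operatorname{sgn}(\ell_{w^*}(z)-\theta)&\text{if }z_j=a,\\ \operatorname{sgn}(\ell_{w^*}(z)-\theta')&\text{if }z_j=a',\\ \operatorname{sgn}\big((z_j-a)(z_j-a')\big)&\text{otherwise.}\end{cases}$$
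It is indexed by $j\le k$, distinct $a,a'\in\{0,\dots,Q-1\}$, and $\theta,\theta'\in\mathbb Z+\frac12$ with $|\theta|,|\theta'|\le M+\frac12$. Its length $\Lambda=R^{O(1)}$ does not depend on $w^*$.

Let $\vartheta$ be the affine function with $\vartheta(a)=\theta$ and $\vartheta(a')=\theta'$. Then $h$ is the sign of
$$\ell_{w^*}(z)-\vartheta(z_j)+10QM(z_j-a)(z_j-a').$$
So $h\in\mathcal H$, and multiplying by $2|a-a'|$ gives integer coefficients of size $R^{O(1)}$.

Fix $(w,\zeta)$ and an atom (3), with $I=[i_1,i_2]$. We define $h^+,h^-\in\mathcal L(w+sv)$ as follows.

- Take $a=\zeta_j$. Use $\theta=\ell_{w+sv}(\zeta)+i_1-\frac12$ for $h^+$ and $\theta=\ell_{w+sv}(\zeta)+i_2+\frac12$ for $h^-$.
- The function $\tau_{sj}$ is constant on the set $z_j=\zeta_j+b$. If this set is nonempty and the constant lies in $P$, take $a'=\zeta_j+b$. Obtain the two values of $\theta'$ from $J$ in the same way, and swap them if the sign in (3) is negative.
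- Otherwise use any $a'\ne a$ and the same $\theta'$ for both functions.

Thresholds beyond $\pm(M+\frac12)$ can be moved to $\pm(M+\frac12)$ without changing the functions. Then $h^\pm(\zeta)=\pm1$ and $\frac12(h^+-h^-)=\Delta(w,\zeta,\cdot)$.

Draw $w$ uniformly from $W$ and let $h_i^\pm$ be the pair belonging to $\Delta_i$. Property 1 holds by construction, and property 2 follows from (9).

Let $\pi$ be the law of a uniform member of $\mathcal L(w^*)$, with $w^*$ uniform on $W^*$. For fixed $s$ and $\zeta$, the vector $w+sv$ is uniform on a translate of $W$ inside $W^*$. Also $|W^*|/|W|\le e^{4kQS/q}\le e^2$. Hence the law of $h_i^\pm$ is at most $e^2\Lambda\pi$. Finally, choose $T=R^{O(1)}$ at least $e^2\Lambda$ and at least the number of atoms, repeating an atom with weight zero if necessary. $\square$

### 6.3. The tuned algorithm

We show that each linear rule succeeds on only an exponentially small fraction of a product family of targets. We use reverse hypercontractivity, in the form that Liu, van Handel and Verdú [17] applied to converse theorems in information theory.

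**Proposition 2** (Mossel, Oleszkiewicz and Sen [19]). *Let $\pi$ be a probability measure on a finite set $\mathcal H$, let $G\subseteq\mathcal H^B$ with $\pi^B(G)>0$, and let $0<\alpha<1$. Given $g\in\mathcal H^B$, replace each coordinate independently, with probability $\alpha$, by a fresh sample from $\pi$. Let $p(g)$ be the probability that the result lies in $G$. Then*
$$\exp\big(\mathbb E_{g\sim\pi^B}\ln p(g)\big)\ge\pi^B(G)^{1/\alpha}.$$

This is their inequality from $L^\alpha$ to $L^0$, applied to $\mathbf 1_G$.

Take $Q=2$, $k=\lceil\log m\rceil+1$ and $B=\lfloor n/(k+1)\rfloor\ge1$. Choose $B$ disjoint blocks of $k+1$ coordinates. For $l\le B$ and $z\in Z$, let $x(l,z)$ be the unit vector that is a positive multiple of $(1,z)$ on block $l$ and zero elsewhere. Let $\rho_X$ be uniform on these points.

Each $g=(g_1,\dots,g_B)\in\mathcal H^B$ defines a halfspace, which takes the value $g_l(z)$ at $x(l,z)$. We draw the target from $\pi^B$.

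**Lemma 3.** *Fix the inputs, a linear rule and its seed. Let $U\subseteq\{1,\dots,B\}$, and for each $l\in U$ let $x(l,\zeta_l)$ be a point that is not among the inputs. Let $G$ be the set of targets for which the rule classifies all these points correctly. Then*
$$\pi^B(G)\le\Big(1-\frac1{8T^3}\Big)^{|U|}.$$

**Proof.** Assume $\pi^B(G)>0$. We build a random $T\times B$ array with entries in $\mathcal H$ and independent columns. Each row is a target. A column $l\notin U$ has independent entries with law $\pi$.

For $l\in U$, draw the family $(h_i^\pm)$ of Proposition 1 for $\zeta_l$, and an independent uniform sign $\sigma_l$. Let $\nu_{il}\le T\pi$ be the law of $h_i^{\sigma_l}$. Independently, declare the column *active* with probability $1/T$. An active column has entries $h_1^{\sigma_l},\dots,h_T^{\sigma_l}$. In an inactive column, entry $i$ is drawn independently from the probability measure $(T\pi-\nu_{il})/(T-1)$. Every entry then has law $\pi$, so every row $g^i$ has law $\pi^B$.

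Now resample each entry from $\pi$ independently, with probability $\alpha=1/(2T)$. Let $\mathcal E$ be the event that all the resulting rows lie in $G$. Jensen's inequality and Proposition 2 give
$$\Pr(\mathcal E)=\mathbb E\prod_{i=1}^Tp(g^i)\ge\exp\Big(\sum_{i=1}^T\mathbb E\ln p(g^i)\Big)\ge\pi^B(G)^{2T^2}. \tag{10}$$

Call a column *intact* if it is active and none of its entries was resampled. The columns in $U$ are intact independently of each other and of the signs, each with probability at least $1/(2T)$.

Let $\mathbf y_i$ be the label vector of the $i$th resulting row, and put $\bar{\mathbf y}=\sum_ic_i\mathbf y_i$. Condition on all the randomness except the signs of the intact columns. These signs remain independent and uniform. By property 2, $\bar{\mathbf y}$ does not depend on them.

Suppose $\mathcal E$ occurs and column $l$ is intact. By property 1, the rule predicts $\sigma_l$ at $x(l,\zeta_l)$ from every $\mathbf y_i$. By convexity, (1) also gives $\sigma_l$ when applied to $\bar{\mathbf y}$. So $\mathcal E$ forces each intact sign to take one prescribed value, and
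$$\Pr(\mathcal E)\le\mathbb E\,2^{-\#\{\text{intact columns}\}}\le\Big(1-\frac1{4T}\Big)^{|U|}. \tag{11}$$
The lemma follows from (10), (11) and the inequality $(1-x)^a\le1-ax$ for $a,x\in[0,1]$. $\square$

**Proof of Theorem 1.** Fix the inputs, one rule and its seed. For a target $g$, let $e_l$ be the error conditional on block $l$, so that $\operatorname{err}=\frac1B\sum_le_l$.

Select each block independently with probability $\frac12$, and draw a uniform test point in each selected block. Given $g$, all the test points are classified correctly with probability
$$\prod_l(1-e_l/2)\ge e^{-B\operatorname{err}}.$$
Since $m\le2^{k-1}$, each block independently contributes a test point outside the sample with probability at least $\frac14$. Apply Lemma 3 to those points, and put $\gamma=1/(32T^3)$. This gives
$$\mathbb E_{g\sim\pi^B}\,e^{-B\operatorname{err}}\le(1-\gamma)^B.$$
By Markov's inequality, $\pi^B\{\operatorname{err}\le\gamma/2\}\le e^{-\gamma B/2}$.

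We have $T\le(4k)^{C_0}$, $k\le2\log m$ and $B\ge n/(2k+2)$. For large $C$, therefore, $\epsilon\le\gamma/(8k+8)$ and the integer weights of the targets are at most $1/\epsilon$ in absolute value. It follows that
$$\pi^B\{\operatorname{err}\le\epsilon\}\le e^{-2\epsilon n}.$$
A union bound over the $N$ rules gives probability at most $e^{-\epsilon n}$, for every choice of inputs and seeds. Averaging over these and applying Fubini's theorem yields a fixed target with the stated property. $\square$

### 6.4. The uniform distribution on the cube

**Lemma 4.** *Suppose that maps $z:X\to Z$ and $\sigma:X\to\{\pm1\}$ satisfy two conditions: $z(x)$ is uniform under $\rho_X$, and for every $h\in\mathcal H$ the function $\sigma(x)h(z(x))$ agrees with a halfspace on the support of $\rho_X$. Then every linear rule has expected error at least $(1-Q^{-k})^m/(2T^2)$ on one of these halfspaces.*

**Proof.** Fix the inputs, the seed and a test point $x$ such that $\zeta=z(x)$ differs from every $z(x^i)$. This event has probability $(1-Q^{-k})^m$. By properties 1 and 2 and convexity, the rule errs at $x$ for at least one of the $2T$ targets given by the $h_i^\pm$. By property 3,
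$$1\le2T\cdot T\,\pi\{h:\text{the rule errs at }x\}.$$
Average over the inputs, the seed and $x$. $\square$

**Proof of Theorem 2.** Rescale the cube to $\{\pm1\}^n$, and put $a=\log m/\log n\ge2$ and $Q=2$. For distinct indices $\mathbf j=(j_1,\dots,j_k)$ less than $n$, let
$$\sigma(x)=x_n,\qquad z_l(x)=(1-x_{j_l}x_n)/2. \tag{12}$$
These maps satisfy the hypotheses of Lemma 4. With $k=\lceil\log m\rceil-1$, the lemma gives expected error at least $1/(32T^2)\ge(\log m)^{-O(1)}$. This proves the theorem when $a\ge\log n$, since then $\log m\le a^2$. It also proves it when $n$ is bounded.

In the remaining case we choose $\mathbf j$ at random, as in the pattern matrix method [22]. Let $d=\max(d_0,\lceil64a\rceil)$ for a large constant $d_0$. Put $k=d^2$ and $n'=\lfloor(n-1)/k\rfloor$. Since $a<\log n$ and $n$ is large, $n'\ge\max(k^2,\sqrt n)$, and so $m\le(n')^{d/32}$. Below, $o(1)$ refers to $d\to\infty$.

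Fix $k$ disjoint groups of $n'$ indices less than $n$, and choose each $j_l$ independently and uniformly from group $l$. Let $x^0$ be a random test point, $\zeta=z(x^0)$, and $w$ uniform on $W$. Let $\mathcal E$ be the event that the rule is correct at $x^0$ for all $2T$ targets built from $(w,\zeta)$ and (12).

We will show that $\Pr(\mathcal E^c)\ge1/2000$. By property 3, some halfspace then has expected error at least $1/(4000T^2)\ge a^{-O(1)}$, as required.

*Step 1: a consequence of $\mathcal E$.* Let $a_i$ be the coefficients of the rule at $x^0$, and put $\alpha_i=a_ix_n^ix_n^0$. Define
$$A[F]=\sum_{i=1}^m\alpha_iF(w,\zeta,z(x^i)).$$
On $\mathcal E$ we have $A[\Delta]>0$ for every atom. In particular $\mathcal E$ fails if all the $\alpha_i$ vanish, so we may normalize $\sum_i\alpha_i^2=1$.

For $Q=2$ we have $r=\sum_{j,b}E_{jb}$. On $\mathcal E$, Lemma 2 gives $D_{sj}\le2kSA[\mathbf 1_{r=0}]$. Hence, for every function $F$ and every $0\le s<S$,
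$$|A[rF(t_s)]|\le k^{O(1)}A[\mathbf 1_{r=0}]\max_{|t|\le M}|F(t)|. \tag{13}$$
By (2), $l!\,r^l=\sum_{s=0}^l(-1)^{l-s}\binom lst_s^l$. Thus
$$|A[r^{l+1}]|\le k^{O(d)}A[\mathbf 1_{r=0}]\qquad(0\le l\le d). \tag{14}$$

On polynomials of degree at most $d$, define $\|p\|_*^2=\mathbb E[Yp(Y)^2]$, where $Y$ is binomial with parameters $k$ and $\frac12$. The $d+1$ consecutive integers starting at $\lceil k/2\rceil$ each have probability $\Omega(k^{-1/2})$. Lagrange interpolation at these points bounds the coefficients of $p$ by $k^{O(d)}\|p\|_*$.

Let $p_*$ be the polynomial of degree at most $d$ such that
$$\mathbb E[Yp_*(Y)p(Y)]=2^{-k}p(0)\quad\text{whenever }\deg p\le d. \tag{15}$$
Taking $p=p_*$ shows that $\|p_*\|_*$, and hence each coefficient of $p_*$, is at most $2^{-k}k^{O(d)}$ in absolute value. Define
$$\Psi=\mathbf 1_{r=0}-rp_*(r),\qquad\Phi=(r/k)(-1)^{t_0}.$$
Since $k=d^2$ is large, $|rp_*(r)|\le2^{-k/2}$ for $0\le r\le k$. So $|\Psi|\le1$ and $|\Phi|\le1$. On $\mathcal E$, (14) gives $A[\Psi]\ge\frac12A[\mathbf 1_{r=0}]$, and then (13) gives
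$$|A[\Phi]|\le k^{O(1)}A[\Psi]. \tag{16}$$

*Step 2: (16) fails with constant probability.* The signs $\xi_j^i=x_j^ix_n^ix_j^0x_n^0$, for $1\le i\le m$ and $j<n$, are independent and uniform. For fixed $w$, the values of $\Psi$ and $\Phi$ at the $i$th input are fixed functions of $\xi^i_{\mathbf j}=(\xi^i_{j_1},\dots,\xi^i_{j_k})$. Indeed, $r$ counts the negative entries, and $(-1)^{t_0}$ is the product of the entries $l$ for which $w_l+w_l'$ is odd.

By (15) and symmetry, $\Psi$ has no Fourier coefficients of degree at most $d$. With probability $1-o(1)$, more than $d+1$ of the numbers $w_l+w_l'$ are odd, and then the same is true of $\Phi$. Fix such a $w$.

For at most four distinct indices $i_1,i_2,\dots$, consider
$$V=\mathbb E_{\mathbf j}\prod_lF_l(\xi^{i_l}_{\mathbf j}),$$
where $F_1\in\{\Psi,\Phi\}$ and the other $F_l$ lie in $\{\Psi,\Phi,\Phi^2,\Phi^3\}$. Let $\mathbf j'$ be an independent copy of $\mathbf j$. Then $\mathbb E_\xi[F_1(\xi_{\mathbf j})F_1(\xi_{\mathbf j'})]=0$ unless $\mathbf j$ and $\mathbf j'$ agree in more than $d$ places. By independence of the vectors $\xi^i$,
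$$\mathbb E_\xi V^2\le(k/n')^d\le(n')^{-d/2}.$$
There are $O(m^4)$ such quantities $V$. By Markov's inequality, the sum $\Sigma$ of their absolute values is at most $(n')^{-d/16}\le k^{-d/8}$ with probability $1-o(1)$.

By Hoeffding's inequality, with probability at least $1-mke^{-n'/18}=1-o(1)$, every $\xi^i$ is negative on at least a third of every group.

Fix inputs and a test point with both properties, and fix the seed. The $\alpha_i$ do not depend on $\mathbf j$, so expanding the powers gives
$$\mathbb E_{\mathbf j}A[\Psi]^2\le(2/3)^k+2^{-k}+\Sigma,$$
$$\mathbb E_{\mathbf j}A[\Phi]^2\ge\tfrac19-\Sigma\ge\tfrac1{10},\qquad\mathbb E_{\mathbf j}A[\Phi]^4\le3+O(\Sigma)\le4.$$
By the Paley–Zygmund inequality, $|A[\Phi]|\ge\frac15$ with probability at least $1/1600$. By Markov's inequality, the right side of (16) is less than $\frac15$ with probability $1-o(1)$. Hence $\Pr(\mathcal E^c)\ge1/2000$ if $d_0$ is large. $\square$

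### 6.5. Arbitrary marginal distributions

**Proof of Theorem 3.** (a) Let $k=\lfloor(n-1)/2\rfloor\ge n/4$, $y=\epsilon^{-1/(20C_0)}$ and $Q=\lceil y\rceil$. If $C\ge20C_0$, then $y\ge n\ge3$, so $R<y^5$.

Let $\rho_X$ be uniform on the normalizations of the vectors $(1,z_1,z_1^2,\dots,z_k,z_k^2)$, $z\in Z$, padded with a zero if $n$ is even. Lemma 4 applies with $\sigma=1$. For $m\le Q^k$ it gives expected error at least
$$\frac1{8T^2}\ge R^{-4C_0}>\epsilon .$$
Finally, $Q^k\ge\epsilon^{-n/(80C_0)}$.

(b) We use the standard idea of a partition that few hyperplanes cross [6]. Put $\delta=\epsilon/7$, and let $\mathcal N$ be a finite $\delta$-cover of the halfspaces under $\rho_X$.

For a finite partition $\mathcal P$ of $X$, let $\iota(\mathcal P,h)=\Pr(h(x)\ne h(x'))$. Here $x\sim\rho_X$, and $x'$ is drawn from $\rho_X$ conditioned on the cell of $x$.

Let $\mu$ be any probability measure on $\mathcal N$. The sets $\{h:h(x)\ne h(x')\}$ form a family of VC dimension $O(n)$. By the $\epsilon$-net theorem [12], some $p=O(n\delta^{-1}\log\delta^{-1})$ members of $\mathcal N$ meet every such set of $\mu$-measure greater than $\delta$. We may assume $p\ge n$. By Sauer's lemma, their sign patterns define a partition with at most $(ep/n)^n$ cells, and this partition satisfies $\mathbb E_{h\sim\mu}\iota(\mathcal P,h)\le\delta$.

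There are finitely many such partitions. The minimax theorem therefore gives a random one with $\mathbb E\,\iota(\mathcal P,h)\le\delta$ for all $h\in\mathcal N$. Hence $\mathbb E\,\iota(\mathcal P,h)\le3\delta$ for every halfspace $h$.

Let $K(x,x')$ be 1 if $x$ and $x'$ share a cell and 0 otherwise. For any $\lambda>0$, Algorithm 1 takes a majority vote within each cell. The cell of the test point contains no input with probability at most $(ep/n)^n/m$. Otherwise, an error requires at least half the inputs in that cell to disagree with the test point. By Markov's inequality, the expected error is at most
$$6\delta+(ep/n)^n/m .$$
This is at most $\epsilon$ for $m\ge\epsilon^{-Cn}$. $\square$

## 7. Conclusion and future directions

The guarantee for least squares on the sphere does not extend to all marginals, whichever kernel is used. Tuning cannot restore it unless the kernel carries nearly as much information as the target. All our lower bounds come from one convex identity among polynomially many halfspaces.

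The constant $C$ given by our proofs is large, and the true exponent in Theorem 2 remains open. Theorem 1 covers finite lists of candidates, so it does not address real parameters tuned to unlimited precision. It also uses a union of cubes, and we do not know how much tuning is needed on a single cube.
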